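# Block Verification Dominates Greedy Block Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2025) gave two lossless ways to verify a draft block jointly. *Block verification* leaves the target model unchanged. *Greedy block verification* accepts as many tokens as possible in the current iteration, and compensates by modifying the target of later iterations. We ask what this modification costs over a whole generation.

We prove that the cost always offsets the gain. For all models and draft lengths, block verification needs no more target calls in expectation than the greedy algorithm, or than any adaptive mixture of the two. For accurate drafters with per-token error of order $\varepsilon$, the greedy algorithm decodes $O(1/\varepsilon)$ tokens per call at every draft length, while block verification reaches $\Omega(1/\varepsilon^2)$. The worst-case slowdown at draft length $\gamma$ is $\Theta(\sqrt\gamma)$. The greedy algorithm can even need almost twice as many calls as token verification. We also give a counterexample to the published multi-iteration optimality theorem for block verification, and our first theorem supplies a replacement.

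## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) samples from a large target model $P$ with the help of a cheap drafter $Q$. Each iteration drafts $\gamma$ tokens, scores them in one target call, and outputs a prefix of the draft followed by one extra token. The standard rule for choosing this prefix is *token verification*.

Sun et al. (2025) improved on it with block verification. Their Appendix C introduces greedy block verification, which accepts even more tokens in one iteration but changes the target after each rejection. In their experiments the greedy algorithm falls between the other two. They leave open whether either block algorithm dominates the other.

We ask a more basic question: *once the modified targets are paid for, does the greedy algorithm keep the benefit of joint verification at all?* Our answer has three parts.

- **Never faster than block verification.** This holds on every instance, even if greedy iterations are used only at adaptively chosen moments (Theorem 1).
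- **Sometimes slower than token verification.** With unrestricted draft length, the worst-case ratio is exactly two (Theorem 2).
- **Token-level speed for accurate drafters.** No choice of $\gamma$ recovers the quadratic gain of block verification (Theorem 3). The resulting $\sqrt\gamma$ slowdown is the largest possible (Corollary 1).

## 2 A Motivating Example

Take the context-independent models of Sun et al. (2025):
$$P(\mathsf a)=1/3,\quad P(\mathsf b)=2/3,\qquad Q(\mathsf a)=2/3,\quad Q(\mathsf b)=1/3. \tag{1}$$
With $\gamma=2$, the first iteration outputs on average $19/9$ tokens under token verification, $20/9$ under block verification, and $21/9$ under greedy block verification.

**The greedy algorithm in the long run.** Suppose the modified target gives $\mathsf b$ probability $\pi\ge2/3$ at the next position. With probability $\rho=\pi-1/3$, the algorithm rejects the whole draft and outputs $\mathsf b$. It then replaces $\pi$ by $(2\pi/3-1/9)/\rho$, so $\rho$ becomes $1/3+1/(9\rho)$. Otherwise it outputs three tokens and returns to the original target.

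Starting from the original target, the probability $s_k$ of $k$ rejections in a row therefore satisfies
$$s_0=1,\qquad s_1=1/3,\qquad s_{k+2}=s_{k+1}/3+s_k/9 .$$
A cycle lasts $\sum_k s_k=9/5$ iterations and outputs $9/5+2=19/5$ tokens on average. The long-run rate is $19/9$ tokens per call, *exactly that of token verification*.

**A head start can hurt.** It is tempting to compare algorithms by showing that one stays ahead after every iteration. Theorem 2 of Sun et al. (2025) makes such a claim: among valid verification algorithms, block verification maximizes the expected number of tokens after any fixed number of iterations.

Consider the following models. Both emit $\mathsf a$ surely at positions $1,\dots,\gamma$, and follow (1) at position $\gamma+1$.

- If that token is $\mathsf b$, the target emits only $\mathsf b$ and the drafter only $\mathsf a$ from then on.
- If it is $\mathsf a$, the target emits only $\mathsf a$ from then on. So does the drafter, except that it is uniform at position $\gamma+2$.

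Block verification outputs $\gamma+1$ tokens in its first iteration. Its second outputs $\gamma+1$ tokens with probability $1/6$, and one token otherwise. The expected total is $\gamma+2+\gamma/6$.

Now run block verification, but discard the extra token whenever the two models agree at all $\gamma$ draft positions. This algorithm is valid, since the discarded token is a fresh target sample. Its first iteration outputs $\gamma$ tokens. Its second draft is $\mathsf a^\gamma$ with probability $1/3$, and is then accepted in full. The expected total is at least $\gamma+1+\gamma/3$. We have shown:

**Lemma 1.** *For $\gamma\ge7$, block verification does not always maximize the expected number of tokens after two iterations among valid verification algorithms.*

The last step of the published proof equates the acceptance probability given the *output* with the one given the *draft*. Losslessness and one-iteration optimality are unaffected. We will compare the number of calls needed to finish the generation.

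## 3 Greedy Block Verification as a Stack

The vocabulary is finite. We write $p,q$ for the next-token distributions of $P,Q$ at the prefix under discussion, and $z_+=\max\{z,0\}$. The extra token of an iteration is a *bonus* if the whole draft was accepted. Otherwise we say that a *rejection* occurs at its position.

**The algorithms.** We only need their laws, which are given by Sun et al. (2025, Lemmas 2, 3 and 9, Algorithms 4–6). In this paragraph $P$ is the current target, and probabilities are conditional on the context at the start of the iteration. Let $\alpha(x)$ be the probability that $x$ is a prefix of the accepted draft, so $\alpha(\emptyset)=1$.

- A verification algorithm is *valid* if, for all models, its output continued by sampling from $P$ has law $P$.
- *Block verification* is the valid algorithm with $\alpha(xy)=\min\{\alpha(x)p(y),Q(xy)\}$ for $|x|<\gamma$.
- *Greedy block verification* has $\alpha(x)=\min\{P(x),Q(x)\}$ for $|x|\le\gamma$. It draws the extra token from the model $P'$ below, which becomes the next target:
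$$p'(y\mid x)\propto(P(xy)-Q(xy))_+\ \text{ if }|x|<\gamma,\qquad p'(y\mid x)=p(y\mid x)\ \text{ otherwise}. \tag{2}$$

We set $p'=p$ where the normalizer vanishes. Such distributions are never sampled.

**The decoder's stack.** Successive modifications overlap, so we record them in a stack. Reveal the output one token at a time. After $t$ tokens, list the iterations that started at times $s\in[t-\gamma,t]$, oldest first. The last of them, with index $k$, will produce the next token.

Give iteration $j$ the *counter* $r_j=s_j+\gamma-t$. Let $L_j$ be the likelihood ratio of its own target to the drafter on the tokens since $s_j$. By (2), $L_j>1$ for $j<k$. Represent iteration $j$ by a *layer* $(c_{j-1},c_j]$ of thickness $d_j$, where
$$c_0=0,\qquad d_j=c_j-c_{j-1}=(1-c_{j-1})/L_j .$$
Then $c_{k-1}<1$. Layers of thickness zero modify nothing and are dropped.

For the original target, let $Z(\theta)=\sum_y(p(y)-\theta q(y))_+$. For $j\le k$, define
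$$\theta_0=0,\qquad \omega_j=\frac{1-c_{j-1}}{Z(\theta_{j-1})},\qquad \theta_j=\theta_{j-1}+\frac{d_j}{\omega_j}. \tag{3}$$
Since $Z$ is 1-Lipschitz, $Z(\theta_j)\ge(1-c_j)/\omega_j$. Hence $1=\omega_1\ge\dots\ge\omega_k>0$ and $\theta_j\ge c_j$. We put $\omega_{k+1}=0$.

**The stack process.** The decoder's next token depends on its stack. We remove this dependence with an auxiliary process on *full* stacks, those with $c_{k-1}<1\le c_k$. It starts from the single layer $(0,1]$ with counter $\gamma$, and repeats four steps at each position.

> 1. **Expire.** This step applies if $r_1=0$. With probability $\min\{c_1,1\}$, empty the stack and go to Step 3; call this a *bonus step*. Otherwise delete the bottom layer and map each level $c$ to $(c-c_1)/(1-c_1)$.
> 2. **Lift.** Draw $I$ with $\Pr(I\ge j)=\omega_j$. Keep layers $1,\dots,I$, and replace each $c_j$ by $\theta_j$.
> 3. **Emit.** Draw $y\sim p$ independently. Multiply all levels by $q(y)/p(y)$, and decrease all counters by one.
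> 4. **Pop or push.** Pop every layer whose lower level is at least 1. If the top level is below 1, push a layer from there to 1 with counter $\gamma$. An empty stack has top level 0.

To *cut* a full stack, draw an independent $V\sim U(0,1)$ and delete all layers above the one containing $V$.

**Lemma 2.** *At each time, the output and the decoder's stack have the same joint law as the emitted tokens and the cut full stack. The same holds after expiry, on the event of no bonus.*

*Given the prefix, the probability of a bonus is that of a bonus step. The probability of a rejection is the expected thickness pushed in a non-bonus step.*

For example, take the models (1) and generate $T\le\gamma$ tokens. Let $S_t$ be the number of $\mathsf b$'s minus the number of $\mathsf a$'s. No lifting occurs. The levels are $0,2^{-S_t},2^{1-S_t},\dots,1$ if $S_t\ge0$, and $0,2^{-S_t}$ otherwise. So the greedy algorithm makes
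$$1+\tfrac13\sum_{t=0}^{T-2}\Pr(S_t\ge0)$$
calls in expectation, against $1+(T-1)/3$ for token verification. As $\sum_{t\ge0}\Pr(S_t<0)=3$, it saves *less than one call in total*, however large $T$ is. Block verification ends an iteration with probability $1/2$ at each new maximum of $S$, and needs about $T/6$ calls.

## 4 Theoretical Guarantees

Let $N$ be the number of iterations needed to produce $T$ tokens. A *mixed decoder* chooses, before each iteration and based on the past, either greedy block verification or any valid verification algorithm. It applies that choice to its current target.

**Theorem 1.** *For all $P,Q,\gamma,T$, every mixed decoder satisfies $\mathbb E[N]\ge\mathbb E[N_{\rm block}]$. In particular,*
$$\mathbb E[N_{\rm greedy}]\ge\mathbb E[N_{\rm block}].$$

This answers the question of Sun et al. (2025). It also shows that block verification minimizes the expected number of calls among valid algorithms, which replaces the claim refuted in Lemma 1.

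Next we compare with token verification. Let
$$\Delta=\mathbb E_{X\sim P}\sum_{t=0}^{T-2}d_{\rm TV}\big(p(\cdot\mid X^t),q(\cdot\mid X^t)\big).$$

**Theorem 2.** *For all $P,Q,\gamma,T$,*
$$\mathbb E[N_{\rm greedy}]\le\lceil T/(\gamma+1)\rceil+2\Delta. \tag{4}$$
*Over instances with $\gamma\ge T$, the supremum of $\mathbb E[N_{\rm greedy}]/\mathbb E[N_{\rm token}]$ equals 2. It is approached by context-independent models on three tokens.*

For accurate drafters, (4) has the right order at every draft length.

**Theorem 3.** *Fix $\kappa>0$ and let $0<\varepsilon\le1/2$. Suppose that at every prefix, $|p(y)-q(y)|\le\varepsilon q(y)$ for all $y$ and $d_{\rm TV}(p,q)\ge\kappa\varepsilon$. Then for all $\gamma,T\ge1$, both $\mathbb E[N_{\rm greedy}]$ and $\mathbb E[N_{\rm token}]$ are*
$$\Theta_\kappa\big(1+T/\gamma+\varepsilon T\big),\qquad\text{whereas}\qquad \mathbb E[N_{\rm block}]=O\big(1+T/\gamma+\varepsilon^2T\big).$$

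**Corollary 1.** *On every instance, $\mathbb E[N_{\rm greedy}]\le(1+\sqrt{8(\gamma+1)})\,\mathbb E[N_{\rm block}]$. The worst-case ratio is $\Theta(\sqrt\gamma)$.*

The proofs are in Appendix A.

**Intuition for the guarantees.** Several drafts, started at different times, can account for the same output prefix. Block verification shares the probability of that prefix among them proportionally. The greedy algorithm fills the oldest draft first. The oldest draft runs out soonest, and a convexity argument shows that favoring it never helps.

For Theorem 3, note that a rejection pushes a layer of thickness $O(\varepsilon)$. The log-likelihood ratio of the output grows by about $\varepsilon^2$ per token, and the stack has to keep up with it. This takes about $\varepsilon$ rejections per token.

## 5 Related work

**Verification in one iteration.** The closest work is Sun et al. (2025), which introduced both block algorithms. Thomas et al. (2026) show that block verification remains optimal in one iteration when valid algorithms may use off-path probabilities. Their "greedy multi-path" method is a different algorithm from the one studied here. Lin et al. (2026) extend greedy block verification to multiple drafts. The greedy acceptance law is that of a maximal agreement coupling (Völlering, 2016).

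**Whole generations.** Yin et al. (2024) express the rejections of token verification as a sum of total variation distances. Zhao and Cai (2026) use the expected number of rounds of token verification to train drafters. The advantage of coupling whole sequences is exploited by Anari et al. (2025), and our upper bound for block verification is an elementary instance of it. The new part of Theorem 3 is the lower bound for the greedy algorithm.

**Techniques.** Theorem 1 follows the policy improvement scheme of dynamic programming. Lemma 2 is an intertwining in the sense of Rogers and Pitman (1981). Its uniform variable is modeled on the uniformly distributed future minimum of the Bessel process (Pitman, 1975).

## 6 Discussion

The extra tokens that greedy block verification accepts never reduce the expected number of target calls below that of block verification. For accurate drafters it loses the whole asymptotic benefit of joint verification. A verifier that modifies its target should therefore be evaluated over complete generations.

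We make no claim about multiple drafts, or about verifiers with other kinds of memory. Over all draft lengths, our bounds place the worst ratio to token verification between 2 and 3, and we have not determined it.

## References

- N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.
- C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre, J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
- Y. Lin, J. Sheng, Q. Cai, F. Zhou. SpecTr-GBV: Multi-draft block verification accelerating speculative decoding. arXiv:2604.25925, 2026.
- J. Pitman. One-dimensional Brownian motion and the three-dimensional Bessel process. Adv. Appl. Probab. 7, 1975.
- L. C. G. Rogers, J. Pitman. Markov functions. Ann. Probab. 9, 1981.
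- Z. Sun, U. Mendlovic, Y. Leviathan, A. Aharoni, J. H. Ro, A. Beirami, A. T. Suresh. Block verification accelerates speculative decoding. ICLR, 2025. arXiv:2403.10444.
- R. Thomas, D. Hidary, A. Pal. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.
- F. Völlering. On maximal agreement couplings. arXiv:1608.01511, 2016.
- M. Yin, M. Chen, K. Huang, M. Wang. A theoretical perspective for speculative decoding algorithm. NeurIPS, 2024.
- Y. Zhao, C. Cai. Training parallel speculative draft models by directly minimizing expected decoding rounds. arXiv:2610.10411, 2026.

## Appendix A: Formal Proofs

### A.1 Proof of Theorem 1

Fix any target $P$. For a valid algorithm, let $s(x)$ be the probability that the iteration outputs exactly $x$, and set $\alpha=0$ at length $\gamma+1$. Validity says that
$$P(x)=\alpha(x)+\sum_{z\text{ a prefix of }x}s(z)P(x\mid z).$$
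Subtracting $p(y)$ times this identity from the identity at $xy$ gives
$$\alpha(xy)+s(xy)=\alpha(x)p(y). \tag{5}$$
Since also $\alpha\le Q$, induction on length gives $\alpha\le\alpha_{\rm block}$.

Call a prefix *terminal* if it has length at least $T$. The functions below are zero at terminal prefixes. At any other prefix $u$, for $A,D\ge0$ and $0\le r\le\gamma$, define recursively
$$
\begin{aligned}
F_r(u;A,D)&=\sum_yG_{r-1}\big(uy;Ap(y),Dq(y)\big),\\
J(u)&=1+F_\gamma(u;1,1),\\
G_r(u;A,D)&=F_r\big(u;\min\{A,D\},D\big)+(A-D)_+J(u),\\
G_{-1}(u;A,D)&=AJ(u).
\end{aligned}
$$
The functions $F_r,G_r$ are homogeneous of degree one in $(A,D)$. By (5) and the recursion for $\alpha_{\rm block}$, the number $J(u)$ is the expected number of iterations of block verification started at $u$. Here $A$ stands for accepted mass, $D$ for draft mass, and $r$ for the number of remaining draft tokens.

Put $\bar J(u)=\sum_yp(y)J(uy)$, so that $F_0(u;A,D)=A\bar J(u)$. For a list $\mathcal D$ of pairs $(r_j,D_j)$ with total mass $|\mathcal D|=\sum_jD_j$, define the cost of proportional sharing by
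$$\Phi_u(A;\mathcal D)=\sum_jF_{r_j}\big(u;AD_j/|\mathcal D|,D_j\big),\qquad \Phi_u(0;\mathcal D)=0 .$$

**Lemma 3.** *We have $J\ge\bar J$, and each $F_r$ is convex in $A$. Moreover, suppose that $D,|\mathcal D|>0$, that $r\le r_j$ for all $j$, and that $A_0/D\ge A_1/|\mathcal D|$. Then*
$$F_r(u;A_0,D)+\Phi_u(A_1;\mathcal D)\ge\Phi_u\big(A_0+A_1;(r,D),\mathcal D\big). \tag{6}$$

**Lemma 4.** *Suppose a greedy iteration starts at a nonterminal $u$ and ends at $U$. Let $J'$ be the function $J$ for the modified target (2). Then $1+\mathbb E[J'(U)]\ge J(u)$.*

These lemmas are proved in A.6 and A.7. For a valid algorithm started at a nonterminal $u$, equation (5) gives
$$\mathbb E[J(U)]=\bar J(u)-\sum_{1\le|x|\le\gamma}\alpha(x)\big(J(ux)-\bar J(ux)\big).$$
Since $J\ge\bar J$ and $\alpha\le\alpha_{\rm block}$, this is at least its value under block verification, which is $J(u)-1$.

Now follow the value of $J$, computed for the current target, along a mixed decoder. It starts at $\mathbb E[N_{\rm block}]$ and ends at zero. By the last paragraph and Lemma 4, each iteration lowers it by at most one in conditional expectation. Since $N\le T$, summing gives $\mathbb E[N]\ge\mathbb E[N_{\rm block}]$. ∎

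The proof is unchanged if prefixes containing an end-of-sequence token are also terminal.

### A.2 Proof of Theorem 2

**Upper bound.** Fix a prefix and a full stack after Step 1. Let $\delta=d_{\rm TV}(p,q)=Z(1)$. The expected thickness pushed is $\sum_j(\omega_j-\omega_{j+1})Z(\theta_j)$. The terms with $\theta_j\ge1$ contribute at most $\delta$.

If $\theta_j<1$, then $j<k$, and (3) gives
$$(\omega_j-\omega_{j+1})Z(\theta_j)=\omega_jZ(\theta_j)-(1-c_j)=\omega_j\big(W(\theta_j)-W(\theta_{j-1})\big),$$
where $W(\theta)=\theta+Z(\theta)$ is nondecreasing. These terms sum to at most $W(1)-W(0)=\delta$. By Lemma 2, the rejection probability at this prefix is at most $2\delta$.

Every iteration but the last ends before position $T$. At most $\lceil T/(\gamma+1)\rceil-1$ of these end with a bonus. This proves (4).

Token verification rejects with probability $\delta$ at each non-bonus position. The same count therefore gives
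$$1+\Delta\le\mathbb E[N_{\rm token}]\le\lceil T/(\gamma+1)\rceil+\Delta. \tag{7}$$
Every algorithm has $N\ge\lceil T/(\gamma+1)\rceil$. So the ratio is at most 3 in general, and at most 2 when $\gamma\ge T$.

**Tightness.** On tokens $(\mathsf a,\mathsf b,\mathsf c)$, let
$$p=(0,\,1-\delta',\,\delta'),\qquad q=(\delta,\,1-\delta,\,0),\qquad\delta'=(1-\eta)\delta,$$
with $\eta\in(0,1)$. For $\gamma\ge T$ we may treat drafts as unlimited, and $\mathbb E[N_{\rm token}]=1+(T-1)\delta$.

Each output $\mathsf c$ ends a greedy iteration. It also cancels all modifications, because $q(\mathsf c)=0$. The run thus splits into i.i.d. cycles of mean length $1/\delta'$. A cycle has at least two iterations unless its first extra token is $\mathsf c$.

The first iteration accepts exactly $n$ tokens with probability $\delta(1-\delta)^n$. By (2), its extra token is then $\mathsf c$ with probability
$$\frac{\delta'(1-\delta')^n}{(1-\delta')^n-(1-\delta)^{n+1}}\le\frac{\delta}{1-e^{-\eta\delta n}} .$$
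Splitting at $n=\eta/\delta$, a cycle has a single iteration with probability at most $\xi=\eta+\delta+\delta/(1-e^{-\eta^2})$. The law of large numbers and Fatou's lemma give
$$\liminf_{T\to\infty}\frac{\mathbb E[N_{\rm greedy}]}{\mathbb E[N_{\rm token}]}\ge(1-\eta)(2-\xi).$$
Let $\delta\to0$ and then $\eta\to0$. ∎

### A.3 Proof of Theorem 3

Write $\ell=p(y)/q(y)\in[1-\varepsilon,1+\varepsilon]$. Let $\Lambda_i$ be the product of the first $i$ such ratios after a given starting point.

**Block verification.** Its recursion solves to $\alpha(x)=P(x)\min_{0\le i\le|x|}\Lambda_i^{-1}$. Under $P$, the process $\Lambda_i^{-1}$ is a martingale with second moment at most $(1+2\varepsilon^2)^i$. Take $n=\min\{\gamma,\lfloor1/(64\varepsilon^2)\rfloor\}$. By Doob's inequality, an iteration accepts fewer than $n$ tokens with probability at most
$$\mathbb E_P\max_{i\le n}|1-\Lambda_i^{-1}|\le2\sqrt{(1+2\varepsilon^2)^n-1}\le1/2 .$$
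Hence $\mathbb E[N_{\rm block}]\le2\lceil T/(n+1)\rceil$, as required.

By (4), (7) and $N\ge\lceil T/(\gamma+1)\rceil$, it remains to prove $\mathbb E[N_{\rm greedy}]=\Omega_\kappa(\varepsilon T)$. We may assume $\gamma\le T$, since all $\gamma\ge T$ give the same law of $N$.

**The top of the decoder's stack.** At one position, denote the top level by $b$ initially, by $\tilde b$ after expiry, and by $b'$ after the token. Let $\beta=\theta_k\ge\tilde b$ be the lifted top. At a bonus position, set $\tilde b=\beta=1$. The decoder's transition rule, given in (12) of A.5, yields three facts.

1. Given the stack, the token has a density with respect to $q$ that is nondecreasing in $\ell$. So the conditional mean of $\ell-1$ is nonnegative.
2. If $\tilde b\le1-\varepsilon$, then $\beta=\tilde b$, the iteration continues, and the token has law $q$. This is because $Z(c)=1-c$ for $c\le1-\varepsilon$.
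3. If the iteration continues, then $\ell b'=\beta$. If it ends, then $\ell b'=\ell\le\beta+2\varepsilon$, by Fact 2.

Let $M_n$ be the number of rejections in the first $n$ positions. We claim that
$$\mathbb E\sum_{t\le n}(\beta-\tilde b)\le2\varepsilon\,\mathbb E[M_n]. \tag{8}$$
Fix the full stack after Step 1. Layer $j$ survives the cut with probability $1-c_{j-1}$. By Lemma 2 and (3), the mean of $\beta-\tilde b$ is
$$
\begin{aligned}
\sum_j(1-c_{j-1})\Big(\frac{d_j}{\omega_j}-d_j\Big)&=\sum_jd_j\big(Z(\theta_{j-1})-1+c_{j-1}\big)\\
&\le\sum_jd_j\,\mathbb E_q(\theta_{j-1}-\ell)_+\\
&\le2\varepsilon\sum_jd_j\Pr\nolimits_q(\ell\le\theta_{j-1}).
\end{aligned}
$$
We used $c_{j-1}\le\theta_{j-1}<1+\varepsilon$, where the second inequality follows from $Z(\theta_{j-1})>0$.

The last sum is exactly the expected thickness popped in Step 4. Steps 1–3 do not increase the expected thickness of any layer. The initial layer and layers pushed in bonus steps have lower level 0, so they are never popped. The expected total thickness popped is thus at most that pushed in non-bonus steps, which is $\mathbb E[M_n]$. This proves (8).

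Put $C=21/\kappa^2$. We distinguish two cases.

**Long drafts: $\gamma\varepsilon^2\ge C$.** Let $\phi(b)=\log(b+1/12)$. Passing from $b$ to $\tilde b$ raises $\phi$ by at most $\log13$ at a bonus, and by at most $c_1/(1-c_1)$ at any other expiry. Given a full stack with an expiring bottom layer, these events have probabilities $\min\{c_1,1\}$ and $(1-c_1)_+$. So the expected increase is at most four times the bonus probability. Over all positions it is at most $4T/\gamma$.

For the rest of the step, $\log(1+z)\le z$ gives
$$\phi(b')-\phi(\tilde b)\le-\log\ell+\frac{(\ell-1)/12+\ell b'-\tilde b}{\tilde b+1/12}. \tag{9}$$
Condition on the prefix, and let $\chi=\mathbb E_q(\ell-1)^2\ge4\kappa^2\varepsilon^2$. The token has law $p$, so $\mathbb E[\ell-1]=\chi$. Also $\mathbb E[\log\ell]=\mathbb E_q[\ell\log\ell]\ge\chi/3$, because $\ell\le3/2$.

By Facts 1–3, the fraction in (9) has conditional mean zero unless $\tilde b>1/2$, and the mean of the right side is at most
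$$-\chi/3+\chi/6+2\,\mathbb E[\beta-\tilde b]+4\varepsilon\Pr(\text{the iteration ends}).$$
Sum over the $T$ positions. Using (8), $M_T\le N$ and $\phi(b)-\phi(1)\ge-3$, we get
$$\tfrac23\kappa^2\varepsilon^2T\le3+4T/\gamma+8\varepsilon\,\mathbb E[N]\le7T/\gamma+8\varepsilon\,\mathbb E[N].$$
By the choice of $C$, this gives $\mathbb E[N]\ge\kappa^2\varepsilon T/24$.

**Short drafts: $\gamma\varepsilon^2<C$.** We prove two estimates, valid from any initial context:
$$\mathbb E[\text{number of bonuses in any }\gamma+1\text{ consecutive positions}]=\Omega_\kappa(1), \tag{10}$$
$$\mathbb E[M_\gamma]=\Omega_\kappa(\gamma\varepsilon). \tag{11}$$
The decoder starts afresh at time 0 and after each bonus, and these times are more than $\gamma$ apart. By (10), the expected number of them in $[0,T-\gamma]$ is $\Omega_\kappa(T/\gamma)$. Applying (11) after each one gives $\mathbb E[N]\ge\mathbb E[M_T]=\Omega_\kappa(\varepsilon T)$.

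*Proof of (10).* By Lemma 2 we may work in the stack process. At the start of the window, place a marker at level $z=z_0:=\frac12e^{-C-3\sqrt C}$. Update it as follows.

- At an expiry, let $c=\min\{c_1,1\}$. In a bonus step, set $z\leftarrow\min\{1,z/c\}$ and stop. Otherwise set $z\leftarrow(z-c)_+/(1-c)$, and stop if $z=0$.
- At a token, set $z\leftarrow z/\ell$, and stop if $z>1/2$.

Both updates preserve the mean of $z$. Until it stops, the marker stays in the same layer. Indeed, that layer's lower level is below $1/2\le1-\varepsilon$, so Step 2 leaves it unchanged. The marker stops at the latest when its layer expires, which happens inside the window.

Except after a bonus, $z\le z_0/\Lambda_i$. Optional stopping, with a change of measure from $P$ to $Q$ on the event of stopping at a token, gives
$$z_0\le\Pr(\text{a bonus step occurs})+z_0\Pr\nolimits_Q\Big(\min_{i\le\gamma}\Lambda_i<2z_0\Big).$$
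Under $Q$, each increment of $\log\Lambda$ has conditional mean at least $-\varepsilon^2$ and conditional variance at most $4\varepsilon^2$. Kolmogorov's maximal inequality bounds the last probability by $4/9$. This proves (10).

*Proof of (11).* Nothing expires in the first $\gamma$ positions. Let $H_t=\Lambda_tb_t$, where $b_t$ is the top of the decoder's stack. Then $H_0=1$, and each position multiplies $H$ by $\ell b'/b\ge1$. By Facts 2 and 3 and (8),
$$\mathbb E[\log H_\gamma]\le2\,\mathbb E\sum_{t\le\gamma}(\ell b'-b)\le8\varepsilon\,\mathbb E[M_\gamma].$$
By Lemma 2, we can couple so that $b_\gamma\ge V$, with $V$ uniform and independent of the output. Put $Y=\Lambda_\gamma-1$ and $\psi(z)=(1+z)\log(1+z)-z$. Integrating over $V$ and applying Jensen's inequality,
$$\mathbb E[\log H_\gamma]\ge\mathbb E_P\big[(\log(V\Lambda_\gamma))_+\big]=\mathbb E_Q[\psi(Y_+)]\ge\psi(\mathbb E_QY_+).$$

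Under $Q$ we have $\mathbb EY=0$ and $\mathbb EY^2\ge4\kappa^2\gamma\varepsilon^2$. Also $\mathbb E\Lambda_i^4\le(1+9\varepsilon^2)^i\le e^{9C}$ and $|\Lambda_i-\Lambda_{i-1}|\le\varepsilon\Lambda_{i-1}$. Burkholder's inequality, in the form $\|Y\|_4^2=O(\sum_i\|\Lambda_i-\Lambda_{i-1}\|_4^2)$, gives $\mathbb EY^4=O_\kappa(\gamma^2\varepsilon^4)$. By Hölder's inequality,
$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}=\Omega_\kappa(\varepsilon\sqrt\gamma).$$
Finally, $\mathbb EY_+\le1$ and $\psi(z)\ge z^2/4$ on $[0,1]$. This proves (11) and the theorem. ∎

### A.4 Proof of Corollary 1

Let $\delta(x)$ be the total variation distance at prefix $x$. We have $\delta^2\le2(1-\sum_y\sqrt{p(y)q(y)})$ and $\alpha\le\sqrt{PQ}$. So one iteration of block verification satisfies
$$\sum_{|x|\le\gamma}\alpha(x)\delta(x)^2\le2\sum_{|x|\le\gamma}\Big(\sqrt{P(x)Q(x)}-\sum_y\sqrt{P(xy)Q(xy)}\Big)\le2 .$$
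The expected sum of $\delta^2$ along the output is therefore at most $2\,\mathbb E[N_{\rm block}]$. By Cauchy–Schwarz and $T\le(\gamma+1)N$,
$$\Delta\le\sqrt{2T\,\mathbb E[N_{\rm block}]}\le\sqrt{2(\gamma+1)}\;\mathbb E[N_{\rm block}].$$
The upper bound now follows from (4). For the lower bound, apply Theorem 3 with $q=(\frac12,\frac12)$, $p=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$, $\varepsilon=1/(2\sqrt\gamma)$ and $T\ge\gamma$. ∎

### A.5 Proof of Lemma 2

**The decoder's transitions.** Suppose $r_1=0$. If $k=1$, the next token is a bonus from $p$, and the stack restarts as $(0,1]$. If $k>1$, the oldest iteration no longer modifies anything. Since $1-c_j=\prod_{i\le j}(1-1/L_i)$, deleting it maps each level $c$ to $(c-c_1)/(1-c_1)$.

Now suppose all counters are positive. Let $p_j$ be the next-token distribution of the target of iteration $j$. Then $p_1=p$, and (2) gives $p_{j+1}\propto(L_jp_j-q)_+$. Since $\theta_j-\theta_{j-1}=Z(\theta_{j-1})/L_j$, induction gives
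$$p_j=(p-\theta_{j-1}q)_+/Z(\theta_{j-1}).$$
The current iteration accepts $y$ next with conditional probability
$$\frac{\min\{L_kp_k(y),q(y)\}}{\min\{L_k,1\}}=\frac{\omega_k\big[(p-\theta_{k-1}q)_+-(p-\theta_kq)_+\big](y)}{\min\{c_k,1\}-c_{k-1}}. \tag{12}$$
Otherwise it rejects, and draws $y$ proportionally to $(p-\theta_kq)_+$.

In both cases, with $\ell=p(y)/q(y)$, the ratio $L_j$ becomes $(\ell-\theta_{j-1})/(\theta_j-\theta_{j-1})$. So the new levels are $\theta_j/\ell$. A rejection adds an iteration with ratio 1, whose layer reaches up to level 1.

**Matching the two processes.** We use induction on time. Fix a prefix and a full stack. It suffices to show that cutting and then taking a decoder step has the same law as taking a step of the stack process and then cutting.

At an expiry, the cut keeps only the bottom layer with probability $\min\{c_1,1\}$, and the decoder then takes a bonus. On the complementary event, $(V-c_1)/(1-c_1)$ is uniform. This matches Step 1.

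Now suppose all counters are positive. The cut falls in layer $j$ with probability $\min\{c_j,1\}-c_{j-1}$, and it does not change $\omega_i$ or $\theta_i$ for $i\le j$. By (12), the probability of cutting at $j$ and accepting $y$ is
$$\omega_j\big[(p-\theta_{j-1}q)_+-(p-\theta_jq)_+\big](y). \tag{13}$$
The remaining probability of cutting at $j$ is $\omega_jZ(\theta_j)-(1-c_j)_+=(\omega_j-\omega_{j+1})Z(\theta_j)$. So the probability of cutting at $j$ and rejecting with token $y$ is
$$(\omega_j-\omega_{j+1})(p-\theta_jq)_+(y). \tag{14}$$

In the stack process, (13) is the probability that $I\ge j$, that $y$ is emitted, and that the new cut falls in the old layer $j$. Likewise, (14) is the probability that $I=j$, that $y$ is emitted, and that the new cut falls in the pushed layer. The resulting cut stacks agree with the decoder's in both cases. Summing (14) gives the statement on rejections. ∎

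### A.6 Proof of Lemma 3

We prove by backward induction on $u$ that, for every $D$:

- (a) each $G_r$ is convex in $A$ and vanishes at $A=0$;
- (b) the right derivative $\partial_AG_r$ is nonincreasing in $r\in\{-1,\dots,\gamma\}$;
- (c) $G_r(u;A,D)\ge AJ(u)-D$ for every $r$.

These are trivial at terminal prefixes. Suppose they hold at the children of $u$. Summing over $y$, the functions $F_r(u;\cdot,D)$ inherit (a) and (b), and satisfy $F_r\ge A\bar J(u)-D$. Taking $r=\gamma$ and $A=D=1$ gives $J(u)\ge\bar J(u)$.

For $r\ge0$ and $A<D$, we have $\partial_AG_r=\partial_AF_r\le\partial_AF_0=\bar J(u)\le J(u)$. For $A\ge D$, we have $\partial_AG_r=J(u)$. This proves (a) and (b) at $u$.

It also shows that $G_\gamma-AJ(u)$ is nonincreasing in $A$. For $A\ge D$, this difference equals $F_\gamma(u;D,D)-DJ(u)=-D$. As $G_r\ge G_\gamma$ by (a) and (b), property (c) follows.

To prove (6), let $w=(A_0+A_1)/(D+|\mathcal D|)$, and let $\lambda_i$ be the right derivative of $F_i(u;\cdot,1)$ at $w$. By convexity and homogeneity, the left side of (6) minus the right side is at least
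$$\lambda_r(A_0-wD)+\sum_j\lambda_{r_j}D_j\big(A_1/|\mathcal D|-w\big).$$
Here $A_1/|\mathcal D|\le w$ and $\lambda_{r_j}\le\lambda_r$. Replacing each $\lambda_{r_j}$ by $\lambda_r$ can only decrease the expression, and makes it zero. ∎

### A.7 Proof of Lemma 4

Measure prefixes and probabilities from the start of the iteration. Primes denote functions computed for the target $P'$. Sums marked $\sum^*_y$ run over the tokens $y$ for which $xy$ is nonterminal.

We first record a one-step identity. Let $\mathcal D$ have positive mass and all $r_j\ge1$. Put $\rho_y=(Ap(y)-|\mathcal D|q(y))_+$, and let $\mathcal D_y$ consist of the pairs $(r_j-1,D_jq(y))$ together with $(\gamma,\rho_y)$. The definitions of $F$, $G$ and $J$ give, for every $A\ge0$,
$$\Phi_x(A;\mathcal D)=\sum\nolimits^*_y\Big[\rho_y+\Phi_{xy}\big(Ap(y);\mathcal D_y\big)\Big]. \tag{15}$$

Let $K(x)$ be the expectation of $J'(U)$ times the indicator that $x$ is a prefix of the accepted draft. Write $A=P(x)$, $D=Q(x)$ and $r=\gamma-|x|$. We claim that every list $\mathcal D$ with all $r_j\ge r$ and $|\mathcal D|\ge(A-D)_+$ satisfies
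$$K(x)+\Phi'_x\big((A-D)_+;\mathcal D\big)\ge\Phi_x\big(A;(r,D),\mathcal D\big). \tag{16}$$
Taking $x$ and $\mathcal D$ empty gives $\mathbb E[J'(U)]\ge F_\gamma(u;1,1)=J(u)-1$, which is the lemma.

We prove (16) by induction on $r$. It is trivial if $x$ is terminal or $A=0$. If $D=0$, then $K(x)=0$ and $P'=P$ after $x$, so equality holds. Assume from now on that none of these cases applies.

If $r=0$, then $P'=P$ after $x$, and $K(x)=F_0(x;\min\{A,D\},D)$. So (16) follows from (6), or is an equality if $|\mathcal D|=0$.

Let $r\ge1$. Put $R_y=(Ap(y)-Dq(y))_+$, $R=\sum_yR_y$ and $\omega=(A-D)_+/R\in[0,1]$, with $\omega=0$ if $R=0$. The probability of accepting exactly $x$ is
$$\min\{A,D\}-\sum_y\min\{Ap(y),Dq(y)\}=(1-\omega)R .$$
Hence
$$K(x)=\sum\nolimits^*_y\big[K(xy)+(1-\omega)R_yJ'(xy)\big]. \tag{17}$$
Apply the induction hypothesis at each $xy$ to the single pair $(\gamma,R_y)$, and then use (15). This gives
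$$\sum\nolimits^*_y\big[K(xy)+R_yJ'(xy)\big]\ge F_r(x;A,D). \tag{18}$$
If $A\le D$, then $\omega=0$ and $K(x)\ge F_r(x;A,D)$. This is (16) when $|\mathcal D|=0$. Otherwise (16) follows from (6) with $A_1=0$.

Suppose $A>D$, so that $\omega>0$. Let $\mathcal D/\omega$ be the list with all masses divided by $\omega$. By homogeneity,
$$\Phi'_x(A-D;\mathcal D)=\omega\,\Phi'_x(R;\mathcal D/\omega).$$
Expand $\Phi'_x(R;\mathcal D/\omega)$ by (15), using $Rp'(y)=R_y$. The new mass at $xy$ is
$$\big(Ap(y)-(D+|\mathcal D|/\omega)\,q(y)\big)_+,$$
exactly as in the expansion of $\Phi_x(A;(r,D),\mathcal D/\omega)$. The list at $xy$ has mass at least $R_y$, so the induction hypothesis applies term by term:
$$\sum\nolimits^*_yK(xy)+\Phi'_x(R;\mathcal D/\omega)\ge\Phi_x\big(A;(r,D),\mathcal D/\omega\big). \tag{19}$$

Add $(1-\omega)$ times (18) to $\omega$ times (19), and use (17). With $w=A/(D+|\mathcal D|/\omega)$, the left side of (16) is at least
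$$(1-\omega)F_r(x;A,D)+\omega F_r(x;wD,D)+\Phi_x(w|\mathcal D|;\mathcal D).$$
By convexity, this is at least $F_r(x;A_0,D)+\Phi_x(w|\mathcal D|;\mathcal D)$, where $A_0=(1-\omega)A+\omega wD$. Since $A_0\ge wD$ and $A_0+w|\mathcal D|=A$, inequality (6) gives (16). ∎
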